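\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Proof of the Stabilization Conditions and Scalar
Sampling Bounds over a Software Defined Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a sampled linear plant whose control packets travel
along several paths with independent random delays and are discarded
after a deadline. For this model, Tan, Wong and Zhang obtained mean
square stabilization conditions and, for scalar plants with exponential
delays, sampling period bounds. Their proofs rely on earlier results
from delay-dependent Riccati and Lyapunov theory. We give self-contained
proofs based on one telescoping identity. For a scalar plant, completing
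a square in this identity proves necessity and sufficiency together, and
the sampling period bounds follow by elementary calculus. For a vector
plant whose dropout rate lies in $[0,\hat p]$ with $\hat p<1$, the
identity also gives their sum of squares condition. When the gain is
chosen together with the certificate, a matrix polynomial of degree one
suffices. A numerical example locates the exact sampling threshold
between the two known bounds.
\end{abstract}

\section{Introduction}

In a networked control system, a command may reach the actuator late or
not at all. A software defined network (SDN) reduces this risk by
carrying copies of each command along several routes. Tan, Wong and
Zhang \cite{TWZ} combined such routing with a deadline at the actuator.
A later deadline loses fewer packets, but it forces the controller to
predict further ahead. Their main result resolves this trade-off for a
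scalar plant. It consists of an exact stabilization criterion
\cite[Theorem 2]{TWZ} and the resulting sampling period bounds for
exponential delays \cite[Theorem 3]{TWZ}. They also treat decoupled
plants, and give a sum of squares (SOS) condition for an uncertain
dropout rate.

The deadline produces a system with input delay and multiplicative
noise. Zhang, Li, Xu and Fu \cite{ZLXF} characterized the
stabilizability of such systems by coupled Riccati equations. For packet
dropout, the critical rate of a scalar plant was found in \cite{TLZ},
and delay-dependent Riccati and Lyapunov criteria were given in
\cite{TZ}. These results carry the stochastic part of the proofs in
\cite{TWZ}. The short scalar calculation in \cite{XZX} likewise starts
from a quoted Lyapunov criterion. A direct proof of a Lyapunov criterion
was later given by Wang et al.\ \cite{WZZXL}, for a more general noise
model. It uses $d+1$ coupled equations for a delay of $d$ steps.
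Sufficiency comes from a Lyapunov functional, and necessity from the
spectrum of a block Kronecker matrix and a duality argument. SOS methods
for uncertain systems over fading channels appear in \cite{SC}.

In this paper, we prove the four theorems of \cite{TWZ}, under the same
numbers, without invoking any of these results. The complete proof of
the main result is Lemma~\ref{lem}, the proof of
Theorem~\ref{thm:scalar} and Appendix~\ref{app:period}. It needs no
Riccati equation, auxiliary delay-free system or spectral argument. A
single functional decreases under an explicit feedback when the
criterion holds, and cannot decrease under any admissible policy when
it fails. Theorem~\ref{thm:sos}, the SOS condition, is a separate
consequence of Lemma~\ref{lem}. Its certificate is written down from one
Riccati fixed point, so neither a rational parametrization nor an SOS
representation theorem is required.

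Several ingredients are not new. Passing to a predicted state is the
classical reduction method \cite{Art}; see \cite{XZ} for a stochastic
version. Our functional is of the Lyapunov--Krasovskii type used in
\cite{ZLXF,WZZXL}. The simplification comes from choosing its weights so
that the delayed terms cancel, and from evaluating it along arbitrary
policies. The calculus in Appendix~\ref{app:period} is a shortened form
of that in \cite{TWZ}. The monotone Riccati iteration in
Appendix~\ref{app:sos} is standard \cite{Sin,XZX}. Without delay, the
Riccati gain designed for one dropout rate is known to stabilize all
smaller rates \cite[Theorem 2]{ZXMW}. We extend this idea to the delayed
system through a suitable choice of the input weight.

{\em Notation}: A prime denotes transposition, and symmetric matrices
are compared in the semidefinite order. For $X\geq0$ we write
$\|z\|_X^2=z'Xz$, and $\|z\|$ is the Euclidean norm. A matrix polynomial
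is SOS if it is a finite sum of terms $S(\xi)'S(\xi)$ with $S$ a matrix
polynomial. The floor and ceiling of $s$ are $\lfloor s\rfloor$ and
$\lceil s\rceil$.

\section{Problem Formulation}

We work with the model of \cite{TWZ}. The state of the plant
\begin{equation}
\dot x(t)=Ax(t)+Bu(t)
\end{equation}
is observed at the times $kh$, where $h>0$. At time $kh$ the
decision-maker computes a command $u_k$ and sends it along $m\geq1$
paths. The copy on path $i$ has a delay $d_k^i$ with distribution
function $F_i$. All these delays are mutually independent. Two questions
arise.

{\em Problem I}: For a given deadline at the actuator, decide whether
the sampled state can be driven to zero in mean square.

{\em Problem II}: For a scalar or decoupled plant, find the sampling
periods for which some deadline makes this possible.

\section{Main Results}

\subsection{Event-driven Strategy}

Fix an integer $d\geq1$ and the application time $\bar d=dh$. If a copy
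of $u_k$ arrives by time $kh+\bar d$, the actuator applies it for one
period starting at that time. Otherwise it applies zero. With
$A_h=e^{Ah}$ and $B_h=\int_0^he^{A\tau}B\,d\tau$, the samples
$x_k=x(kh)$ satisfy
\begin{equation}\label{sys}
x_{k+1}=A_hx_k+\gamma_{k-d}B_hu_{k-d},\qquad k\geq0.
\end{equation}
The initial data $x_0,u_{-d},\dots,u_{-1}$ are deterministic. The
variables $\gamma_j\in\{0,1\}$, $j\geq-d$, are independent, and each
vanishes with probability
\begin{equation}\label{rate}
p=\prod_{i=1}^m\bigl(1-F_i(\bar d)\bigr).
\end{equation}
Put $q=1-p$ and $w_j=\gamma_j-q$, so that $\E w_j=0$ and $\E w_j^2=pq$.

Let $\mathcal G_k=\sigma\{\gamma_j:-d\leq j<k-d\}$. A policy is
\emph{admissible} if each $u_k$ is $\mathcal G_k$-measurable. This
includes every rule, linear or not, that computes $u_k$ from
$x_0,\dots,x_k$ and earlier commands. Since $\mathcal G_k$ is finite,
all expectations below exist. The predictor used in \cite{TWZ} is
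\begin{equation}\label{pred}
y_k=\E[x_{k+d}\mid\mathcal G_k]
=A_h^dx_k+q\sum_{i=0}^{d-1}A_h^iB_hu_{k-1-i}.
\end{equation}

\begin{definition}
A gain $K$ \emph{stabilizes} (\ref{sys}) if the policy $u_k=Ky_k$,
$k\geq0$, gives $\E\|x_k\|^2\to0$ for all initial data. The system is
\emph{stabilizable} if such a gain exists.
\end{definition}

\subsection{Stabilization Conditions}

The command $u_j$ disturbs the predictor only $d$ steps after it is
sent. We count the variance of that disturbance from the moment of
sending. For $X\geq0$, set
\begin{equation}
V_k(X)=\E\Bigl[\|y_k\|_X^2
+pq\sum_{j=k-d}^{k-1}\|A_h^dB_hu_j\|_X^2\Bigr].
\end{equation}

\begin{lemma}\label{lem}
For every admissible policy and every $X\geq0$,
\begin{align}
V_{k+1}(X)-V_k(X)=\E\bigl[&\|A_hy_k+qB_hu_k\|_X^2-\|y_k\|_X^2\nonumber\\
&+pq\|A_h^dB_hu_k\|_X^2\bigr].\label{id}
\end{align}
If $\E\|x_k\|^2\to0$, then $V_k(X)\to0$. If $u_k=Ky_k$ for $k\geq0$ and
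$\E\|y_k\|^2\to0$, then $\E\|x_k\|^2\to0$.
\end{lemma}

\emph{Proof:} Equations (\ref{sys}) and (\ref{pred}) give
\begin{align}
y_{k+1}&=A_hy_k+qB_hu_k+w_{k-d}A_h^dB_hu_{k-d},\label{yrec}\\
x_{k+d}&=y_k+\sum_{i=0}^{d-1}w_{k-1-i}A_h^iB_hu_{k-1-i}.\label{xrec}
\end{align}
On the right, $y_k$ and all the commands are $\mathcal G_k$-measurable.
The variables $w_{k-d},\dots,w_{k-1}$ are centered, mutually independent
and independent of $\mathcal G_k$. Hence every cross term containing
one of them has mean zero. From (\ref{yrec}) we get
\[
\E\|y_{k+1}\|_X^2=\E\|A_hy_k+qB_hu_k\|_X^2
+pq\,\E\|A_h^dB_hu_{k-d}\|_X^2.
\]
The last term is the one that leaves the sum in $V_k$ when $k$ increases
by one. This proves (\ref{id}). From (\ref{xrec}) we get
\[
\E\|x_{k+d}\|^2=\E\|y_k\|^2
+pq\sum_{i=0}^{d-1}\E\|A_h^iB_hu_{k-1-i}\|^2.
\]
Each term of $V_k(X)$ is at most a constant times the corresponding term
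on the right, which proves the second claim. The third follows by
substituting $u_j=Ky_j$. \hfill$\blacksquare$

Under $u_k=Ky_k$, identity (\ref{id}) reads
\begin{equation}\label{idK}
V_k(X)-V_{k+1}(X)=\E\bigl[y_k'\mathcal L_K(p,X)y_k\bigr],
\end{equation}
where $\mathcal L_K(p,X)=X-\mathcal T_K(p,X)$ and
\begin{align*}
\mathcal T_K(p,X)={}&(A_h+qB_hK)'X(A_h+qB_hK)\\
&+pq\,(A_h^dB_hK)'XA_h^dB_hK.
\end{align*}
Now regard $p$ as a constant parameter in $[0,\hat p]$, and put
$\mathcal H_K(\xi,X)=\mathcal L_K(\hat p/(1+\xi),X)$.

\begin{theorem}\label{thm:sos}
Let $A,B$ be arbitrary, and fix $h>0$, $d\geq1$ and $0\leq\hat p<1$. The
following are equivalent.

1) System (\ref{sys}) is stabilizable for $p=\hat p$.

2) It is stabilizable for each $p\in[0,\hat p]$.

3) One gain stabilizes it for all $p\in[0,\hat p]$.

4) There are a gain $K$, a symmetric matrix polynomial $P$ and numbers
$\theta>0$, $\zeta\geq\deg P$ for which both
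\begin{gather}
P(\xi^2)-(1+\xi^2)^\zeta\theta I,\label{sos1}\\
(1+\xi^2)\mathcal H_K(\xi^2,P(\xi^2))
-(1+\xi^2)^{\zeta+1}\theta I\label{sos2}
\end{gather}
are SOS.

When these hold, one can take $\theta=\zeta=1$ and $P(\xi)=(1+\xi)X$
with $X$ constant.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:sos}. \hfill$\blacksquare$

\begin{remark}
The statement in \cite{TWZ} leaves $K$ unquantified. Since it concerns
stabilizability, we treat $K$ as part of the certificate. The degree
bound refers to the gain we construct, not to one prescribed in advance.
The spectral, rank and controllability assumptions of \cite{TWZ} are not
needed. As in \cite{TWZ}, the predictor (\ref{pred}) uses the true rate
$p$ even when the gain does not.
\end{remark}

\subsection{Sampling Period Bound}

This subsection does not use Theorem~\ref{thm:sos}. We begin under the
following assumption.

{\em H1) The plant is scalar, with $A\geq0$ and $B\neq0$.}

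\begin{theorem}\label{thm:scalar}
Assume H1). For each application time $\bar d=dh$, system (\ref{sys}) is
stabilizable exactly when
\begin{equation}\label{crit}
\prod_{i=1}^m\bigl(1-F_i(\bar d)\bigr)
<\frac1{e^{2A\bar d}(e^{2Ah}-1)+1}.
\end{equation}
If (\ref{crit}) fails and $y_0\neq0$, no admissible policy gives
$\E x_k^2\to0$.
\end{theorem}

\emph{Proof:} Write $a=A_h\geq1$ and $b=B_h\neq0$. If $p=1$, then
(\ref{crit}) fails, $y_0=a^dx_0$ and $x_k=a^kx_0$, so the claims hold.
Let $p<1$, and put
\[
v_k=qbu_k,\qquad c=\frac{pa^{2d}}q,\qquad
\varepsilon=\frac{1-c(a^2-1)}{1+c}.
\]
By (\ref{rate}), condition (\ref{crit}) says that $c(a^2-1)<1$, that is,
$\varepsilon>0$. Write $V_k=V_k(1)$ and complete the square in
(\ref{id}):
\begin{align}
V_{k+1}-V_k&=\E\bigl[(ay_k+v_k)^2+cv_k^2-y_k^2\bigr]\nonumber\\
&=(1+c)\,\E\Bigl(v_k+\frac{ay_k}{1+c}\Bigr)^2
-\varepsilon\,\E y_k^2.\label{square}
\end{align}

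If $\varepsilon\leq0$ and $y_0\neq0$, then $V_k\geq V_0\geq y_0^2>0$
under every admissible policy. By Lemma~\ref{lem}, $\E x_k^2$ does not
tend to zero.

If $\varepsilon>0$, the gain $K=-a/(qb(1+c))$ makes the square vanish.
Summing (\ref{square}) gives $\varepsilon\sum_k\E y_k^2\leq V_0$. By
Lemma~\ref{lem}, $\E x_k^2\to0$. \hfill$\blacksquare$

We next specify the delay distributions.

{\em H2) $F_i(t)=1-e^{-r_it}$ for $t\geq0$, with $r_i>0$,
$1\leq i\leq m$.}

Let $\bar r=r_1+\dots+r_m$. Call $h>0$ \emph{allowable} if (\ref{sys})
is stabilizable for some integer $d\geq1$.

\begin{theorem}\label{thm:period}
Assume H1) and H2).

1) If $\bar r>2A$, every $h>0$ is allowable.

2) If $\bar r=2A$, then $h$ is allowable exactly when $h<(\ln2)/(2A)$.

3) If $0<\bar r<2A$, put
\begin{align*}
\bar t&=\frac1{\bar r}\ln\frac{2A}{2A-\bar r},\\
h_u&=\frac1{2A}\ln\Bigl(1+
\frac{\bar r(2A-\bar r)^{2A/\bar r-1}}{(2A)^{2A/\bar r}}\Bigr),\\
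h_l&=\max_{t=\bar t\pm h_u}\frac1{2A}
\ln\bigl(1+e^{(\bar r-2A)t}-e^{-2At}\bigr).
\end{align*}
Then $0<h_l<h_u<\bar t$. Every $h\in(0,h_l]$ is allowable, and no
$h\geq h_u$ is allowable.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:period}. \hfill$\blacksquare$

Periods between $h_l$ and $h_u$ are tested one at a time in
\cite[Proposition 1]{TWZ}. In fact this range contains a single
threshold, and two fixed values of $d$ suffice.

\begin{proposition}\label{prop}
Assume H1), H2) and $\bar r<2A$, and let $\ell=\bar t/h_u$. The
allowable periods form an interval $(0,h^*)$ with $h_l<h^*\leq h_u$. For
each of them, (\ref{sys}) is stabilizable with $d=\lfloor\ell\rfloor$ or
with $d=\lceil\ell\rceil$.
\end{proposition}

\emph{Proof:} We use the criterion $g(h)<f(dh)$ from (\ref{fg}) in
Appendix~\ref{app:period}. The ratio $g(h)/h$ is strictly increasing,
and $f(t)/t=e^{-(2A-\bar r)t}(1-e^{-\bar rt})/t$ is decreasing. So for
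$h,t>0$ and $0<\lambda<1$,
\begin{equation}\label{scale}
g(h)\leq f(t)\quad\Longrightarrow\quad g(\lambda h)<f(\lambda t).
\end{equation}
Thus any period shorter than an allowable one is allowable. The
allowable set is also open, so Theorem~\ref{thm:period} gives the first
claim.

Suppose that $g(h)<f(dh)$. Then $h<h_u$. Applying (\ref{scale}) to
$g(h_u)=f(\bar t)$ with $\lambda=h/h_u$ gives $g(h)<f(\ell h)$. Since
$f$ first increases and then decreases, $\{s>0:g(h)<f(sh)\}$ is an
interval. It contains $\ell>1$ and the integer $d$, hence also
$\lfloor\ell\rfloor$ or $\lceil\ell\rceil$. \hfill$\blacksquare$

Finally, we consider decoupled plants.

\begin{theorem}\label{thm:diag}
Let $A=\operatorname{diag}(A_1,\dots,A_n)$ and
$B=\operatorname{diag}(B_1,\dots,B_n)$, with all $B_i\neq0$ and
$A_1=\max_iA_i\geq0$. For each $\bar d=dh$, system (\ref{sys}) is
stabilizable exactly when (\ref{crit}) holds with $A_1$ in place of $A$.
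\end{theorem}

\emph{Proof:} Under any gain, diagonal or not, the first coordinate is a
scalar system driven by an admissible policy. Necessity therefore
follows from the last assertion of Theorem~\ref{thm:scalar}. Conversely,
the condition gives $q>0$ and $pa_i^{2d}(a_i^2-1)<q$ for every
$a_i=e^{A_ih}$, because the left side is nonpositive for $a_i\leq1$ and
nondecreasing for $a_i\geq1$. So $\varepsilon>0$ in each coordinate, and
the sufficiency argument after (\ref{square}), which does not use
$a\geq1$, applies to each. \hfill$\blacksquare$

\begin{remark}
Consequently, under H2), Theorem~\ref{thm:period} and
Proposition~\ref{prop} hold for these decoupled plants with $A_1$ in
place of $A$.
\end{remark}

\section{Numerical Example}

Take $A=B=\bar r=1$. Then $\bar t=\ln2$ and
\[
h_u=\tfrac12\ln\tfrac54\approx0.1116,\qquad
h_l=\tfrac12\ln\bigl(\tfrac45+\tfrac1{\sqrt5}\bigr)\approx0.1105,
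\]
in agreement with \cite[Table I]{TWZ}. Since $\ell\approx6.21$, only
$d=6$ and $d=7$ need to be examined. The positive root of
$e^{2h}-1=e^{-dh}-e^{-2dh}$ is about $0.1115$ for $d=6$ and about
$0.1109$ for $d=7$. Hence $h^*\approx0.1115$, and a deadline of six
periods works for every allowable $h$.

\section{Conclusion}

We have derived the four theorems of \cite{TWZ} from the identity
(\ref{id}). For scalar and decoupled plants, stabilizability is decided
by the sign of the coefficient left after completing a square. For
vector plants with dropout rate in $[0,\hat p]$, $\hat p<1$, a
certificate of degree one exists whenever the system is stabilizable at
$\hat p$.

Explicit sampling bounds for coupled vector plants are not addressed
here. Neither are predictors built from an incorrect dropout rate, for
which the noise in (\ref{yrec}) is no longer centered.

\appendices
\section{Proof of Theorem \ref{thm:sos}}\label{app:sos}

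The implications 3)$\Rightarrow$2)$\Rightarrow$1) are immediate.

\emph{Sufficiency}, 4)$\Rightarrow$3). An SOS matrix is positive
semidefinite at every point. So for $\xi\geq0$, the matrix
$X=(1+\xi)^{-\zeta}P(\xi)$ satisfies $X\geq\theta I$ and
$\mathcal L_K(p,X)\geq\theta I$ at $p=\hat p/(1+\xi)$. Since
$\zeta\geq\deg P$, this matrix has a limit as $\xi\to\infty$, and the
limit satisfies the same inequalities at $p=0$. For each
$p\in[0,\hat p]$, summing (\ref{idK}) now gives
$\theta\sum_k\E\|y_k\|^2\leq V_0(X)$. By Lemma~\ref{lem}, $K$ is
stabilizing.

\emph{Necessity}, 1)$\Rightarrow$4). Put $\hat q=1-\hat p$ and choose
the input weight
\[
R=I+\sum_{i=0}^{d-1}(A_h^iB_h)'A_h^iB_h.
\]
For $X\geq0$, write
\begin{gather*}
M=B_h'XB_h,\qquad N=(A_h^dB_h)'XA_h^dB_h,\\
\Phi=R+\hat q^2M+\hat p\hat qN>0.
\end{gather*}
By completing the square in $K$, the minimum
\[
\mathcal R(X)=\min_K\bigl[I+K'RK+\mathcal T_K(\hat p,X)\bigr]
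\]
exists in the semidefinite order and is attained when
\begin{equation}\label{gain}
\Phi K=-\hat qB_h'XA_h.
\end{equation}
The map $\mathcal R$ is continuous and order preserving. Hence the
iterates $X_0=0$, $X_{j+1}=\mathcal R(X_j)$ are nondecreasing.

To bound them, run the system at rate $\hat p$ with a stabilizing gain
$K_0$. By Lemma~\ref{lem}, $S_k=\E[y_ky_k']\to0$. By (\ref{yrec}),
\[
S_{k+1}=\Gamma S_k\Gamma'+\hat p\hat q\,\Lambda S_{k-d}\Lambda',
\qquad k\geq d,
\]
where $\Gamma=A_h+\hat qB_hK_0$ and $\Lambda=A_h^dB_hK_0$. A solution of
a finite-dimensional linear recurrence with constant coefficients that
tends to zero does so geometrically. Thus $\sum_k\E\|y_k\|^2<\infty$.
Put $Q=I+K_0'RK_0$. The inequality $X_j\leq\mathcal R(X_j)$ gives
$\mathcal L_{K_0}(\hat p,X_j)\leq Q$. Summing (\ref{idK}) and using
$V_k(X_j)\to0$, we obtain
\[
\|y_0\|_{X_j}^2\leq V_0(X_j)\leq\sum_k\E\|y_k\|_Q^2<\infty.
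\]
The bound does not depend on $j$, and $y_0$ is arbitrary because $A_h$
is invertible. So $X_j$ converges to a matrix $X=\mathcal R(X)\geq I$.

Fix this $X$ and the gain $K$ from (\ref{gain}). Then
$\mathcal L_K(\hat p,X)=I+K'RK$. Comparing with the zero gain gives
$X\leq I+A_h'XA_h$. Iterate this $d$ times, and multiply by $B_h'$ on
the left and $B_h$ on the right. By the choice of $R$,
\begin{equation}\label{MNR}
M\leq R+N.
\end{equation}
For any $p$, equation (\ref{gain}) gives
\[
\mathcal T_K(p,X)=A_h'XA_h+K'\bigl[q^2M+pqN-2(q/\hat q)\Phi\bigr]K.
\]
Substitute $p=\hat p-\delta$ and $q=\hat q+\delta$. The bracket differs
from its value at $\delta=0$ by
$\delta^2M-(\delta+\delta^2)N-2\delta R/\hat q$. Therefore
\begin{align}
\mathcal L_K(p,X)-I=K'\bigl[&(1-\delta^2)R+\delta(N+2R/\hat q)\nonumber\\
&+\delta^2(R+N-M)\bigr]K.\label{cert}
\end{align}
The matrices $R$, $N+2R/\hat q$ and $R+N-M$ are positive semidefinite,
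the last by (\ref{MNR}). At $p=\hat p/(1+\xi)$ we have
$\delta=\hat p\xi/(1+\xi)$. After multiplication by $(1+\xi)^2$, their
scalar weights in (\ref{cert}) become
\[
1+2\xi+(1-\hat p^2)\xi^2,\qquad \hat p\xi(1+\xi),\qquad \hat p^2\xi^2.
\]
All coefficients are nonnegative, so
\[
(1+\xi)^2\bigl(\mathcal H_K(\xi,X)-I\bigr)=C_0+C_1\xi+C_2\xi^2
\]
with $C_i\geq0$. Take $P(\xi)=(1+\xi)X$ and $\theta=\zeta=1$. Then
(\ref{sos2}) equals $\sum_{i=0}^2(\xi^iC_i^{1/2})^2$, and (\ref{sos1})
equals $\sum_{i=0}^1(\xi^i(X-I)^{1/2})^2$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:period}}\label{app:period}

Under H2) we have $p=e^{-\bar rdh}$, so (\ref{crit}) becomes
\begin{equation}\label{fg}
g(h)<f(dh),
\end{equation}
where $g(h)=e^{2Ah}-1$ and $f(t)=e^{(\bar r-2A)t}-e^{-2At}$.

1) Here $f(t)\to\infty$, so (\ref{fg}) holds for large $d$.

2) Here $f<1$ and $f(t)\to1$, so (\ref{fg}) holds for some $d$ exactly
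when $g(h)<1$.

3) Since $f'(t)=e^{-2At}\bigl(2A-(2A-\bar r)e^{\bar rt}\bigr)$, the
function $f$ increases strictly up to $\bar t$ and decreases strictly
afterwards. Its maximum is $f(\bar t)=g(h_u)$, so no $h\geq h_u$ is
allowable.

We have $0<f<1$ on $(0,\infty)$, and $-\ln(1-s)>s$ for $s=\bar r/(2A)$.
Hence $2Ah_u<\ln2<1<2A\bar t$, and both points $\bar t\pm h_u$ are
positive. At one of them, say $t_*$, we have $f(t_*)=g(h_l)$. In
particular $0<h_l<h_u$. Let $0<h\leq h_l$. The open interval between
$\bar t$ and $t_*$ has length $h_u>h$, so it contains a multiple $dh$
with $d\geq1$. For this $d$,
\[
f(dh)>f(t_*)=g(h_l)\geq g(h).
\]
Thus $h$ is allowable. \hfill$\blacksquare$

\end{document}
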